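# Experimental Design for Learning Dense Causal Graphs with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many interventions are needed to learn a causal graph on $n$ observed variables, including the location of its latent confounders. Kocaoglu, Shanmugam and Bareinboim showed that $O(d\log^2 n+d^2\log n)$ interventions suffice under faithfulness, where $d$ is the degree of the observable graph. We replace the degree by the *confounding width* $w$, which is at most $2d$ and at most twice the largest number of latents acting on one variable. For positive distributions, a single batch of $O(w^2\log n)$ random interventions recovers the whole graph, and faithfulness is weakened to one condition per edge and per latent. We prove that $\Omega(w^2\log(n/w))$ interventions are necessary, even for adaptive algorithms and faithful models. For almost all parameter values, we further replace $w$ by a number $h\le w$ that the algorithm need not know. In particular, an arbitrarily dense graph with a bounded number of latents per variable can be learned from $O(\log n)$ interventions.

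## 1 Introduction

Experiments can separate a direct causal effect from the influence of an unmeasured common cause, but they are expensive. Without latent variables, $O(\log n)$ interventions identify any causal graph on $n$ variables, however dense [4]. Logarithmic designs also exist for linear models with latents [7]. Much less is known when latents are present and the mechanisms are arbitrary.

The closest work is that of Kocaoglu, Shanmugam and Bareinboim [8], who learn the observable graph and all latents with $O(d\log^2 n+d^2\log n)$ interventions. Addanki et al. [2] give the bound $O(n\tau\log n+n\log n)$, where $\tau$ counts a certain type of collider. Xu and Zhang [14] extend the staged approach of [8] to cyclic graphs, and Elahi et al. [5] give finite-sample guarantees. Acharya et al. [1] use $O(\log n)$ random interventions to learn the distributions of a model on a known graph with bounded in-degree and bounded confounded components.

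The method of [8] tests a pair for confounding after intervening on all of its parents. In a complete DAG, one experiment can do this for only one pair. The method then uses order $n^2$ experiments, even if each variable has at most one latent. We know of no nonparametric bound for this case that is sublinear in $n$.

In this paper we show that it suffices to intervene on a small cut and to condition on the remaining parents. The cut is unknown, but most experiments in a suitable random design contain it. Our contributions are the following. Inside asymptotic bounds, $w$ and $h$ are taken to be at least 1.

- We learn any positive model of confounding width $w$ from $O(w^2\log n)$ non-adaptive interventions, provided each edge and each latent is visible in isolation (Theorem 2).
- For almost all parameters, we give an algorithm that needs no structural bound as input, never errs, and uses $O(h^2\log n)$ interventions with high probability. Here $h\le w$ is the hedge number of the graph (Theorem 3).
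- We prove that the first bound is optimal up to a constant factor when $w\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. In the corresponding range, the second is optimal up to a factor $O(\log(h\log n))$ (Theorem 4).

Since $w\le 2d$, our bound is never of larger order than that of [8]. On the complete DAG above it is exponentially smaller. Positivity is the one assumption we add, and Proposition 1 shows that it cannot be dropped.

### Background

We use the model of [8]. There is a set $V$ of $n\ge4$ observables, each with finitely many states, and a DAG $D$ on $V$, the *observable graph*. Each observable is a function of its parents in $D$, a private noise variable, and the latents attached to it. Every latent has two observable children, and all noise variables and latents are mutually independent.

Two observables that share a latent are *siblings*, written $u\leftrightarrow v$. The task is to find $D$ and the sibling graph. For $A\subseteq V$, the sets $Pa(A)$ and $Sib(A)$ consist of the parents and siblings of members of $A$ that lie outside $A$. We write $d_{\rm in}$ for the largest in-degree of $D$ and $k$ for the largest number of siblings of a vertex. Logarithms written $\log$ have base 2.

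An intervention assigns independent uniform values to some observables. We describe it by its *free set* $F$, the set of observables left alone, and denote the resulting distribution on $V$ by $P^F$. As in [8], we count interventions and ignore sampling error. Independence statements and equalities of conditional distributions can therefore be decided exactly.

For an assignment $x$ to $V$, put
$$Q[A](x)=P(x_A\mid do(x_{V\setminus A})),\qquad Q[\emptyset]=1,\qquad Q_v=Q[\{v\}].$$
Then $P^F$ is a constant multiple of $Q[F]$. Given a topological order $<$ and $v\in F$, let $K(F,v)$ be the component of $v$ in the sibling graph induced on $\{a\in F:a\le v\}$. The following rules are due to Tian and Pearl [13].

**Lemma 1.**

*(a) $Q[A]$ depends only on $x_A$ and $x_{Pa(A)}$, and $Q[A]\ge Q[V]$.*

*(b) If $A,A'$ are disjoint and no latent joins them, then $Q[A\cup A']=Q[A]\,Q[A']$.*

*(c) If $X\subseteq A$ has no child in $A\setminus X$, then $\sum_{x_X}Q[A]=Q[A\setminus X]$.*

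*(d) Suppose $P^F$ is positive. For $v\in F$ and $K=K(F,v)$, we have $P^F(x_v\mid x_{<v})=Q[K]/Q[K\setminus\{v\}]$. For $v\notin F$, this conditional is uniform.*

We make two assumptions.

**(P) Positivity.** The observational distribution is strictly positive. By Lemma 1(a), so is every $P^F$.

**(V) Visibility.** If $u\to v$, then $Q_v$ depends on $x_u$. If $u\leftrightarrow v$, then $Q[\{u,v\}]\ne Q_uQ_v$.

The assumptions of [8] imply (V). Post-interventional faithfulness gives it for directed edges and for non-adjacent siblings. For adjacent siblings, it is the inequality used in their do-see test [8, Theorem 6]. Unlike faithfulness, (V) permits arbitrary cancellations between paths.

### Results and outline of the paper

Our main algorithm analyzes one batch of experiments in three stages:
$$\emptyset\xrightarrow{(a)}\text{Topological order}\xrightarrow{(b)}\text{Observable graph}\xrightarrow{(c)}\text{Graph with latents}.$$

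(a) We repeatedly find and remove a sink (Section 3).

(b) For each vertex, we find a conditioning set that contains its parents and reaches no further than its cut. A majority vote then gives $Q_v$ (Section 4).

(c) A second majority vote carries out the do-see test for every pair (Section 5).

Section 2 introduces the width and the design. Section 6 treats generic parameters, and Section 7 gives lower bounds. All proofs are in the appendix.

## 2 Identifying the Causal Graph: A baseline and its simulation

Call a set of one or two observables a *target*. By Lemma 1, the converses of both statements in (V) always hold. The graph can therefore be read off from the functions $Q[C]$ for all targets $C$. Freeing each target in turn obtains them with $n+\binom n2$ interventions. We will compute the same functions from far fewer experiments.

**Definition 1 (Confounding width).** *A* route *into a target $C$ is a directed path that starts in $Sib(C)$ and ends at its first vertex in $C$. Fix a smallest set $T(C)\subseteq V\setminus C$ that meets every route. The* confounding width *is $w=\max_C|T(C)|$.*

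By Menger's theorem, $|T(C)|$ is the largest number of routes that are disjoint outside $C$. Both $Pa(C)$ and $Sib(C)$ meet every route, so
$$w\le 2\min(d_{\rm in},k).$$

The width can be much smaller than both degrees. For example, take any network of genes with at most $k_0$ siblings per gene. Add childless phenotypes that have arbitrary gene parents and arbitrary latents among themselves. A phenotype starts no route, so $w\le2k_0$.

A free set $F$ is *good* for $C$ if $C\subseteq F$ and $F\cap T(C)=\emptyset$. Let $N(C)$ consist of $T(C)$ and all vertices outside $C$ that have a directed path to $C$ avoiding $T(C)$. Note that $Pa(C)\subseteq N(C)$.

**Lemma 2 (Simulation).** *Assume (P). Let $F$ be good for $C$, and let $v$ be the last vertex of $C$ in a topological order. If $Pa(C)\subseteq R\subseteq N(C)$, then*
$$P^F\big(x_v\mid x_R,\,x_{C\setminus\{v\}}\big)=Q[C]\big/Q[C\setminus\{v\}].$$

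We cannot tell which experiments are good, so we arrange for the good ones to form a majority.

**Definition 2.** *A list $\mathcal F$ of free sets is a* majority design *if, for every target $C$ and every $z\notin C$, more than half of the members containing $C$ are good for $C$ and omit $z$.*

We use independent random selection, as in [8, Algorithm 3] and [1], with a rate determined by the width.

**Lemma 3.** *Let $\bar w\ge w$. Draw $\lceil625(\bar w+1)^2\ln n\rceil$ free sets independently, including each vertex independently with probability $1/(5(\bar w+1))$. They form a majority design with probability at least $1-n^{-2}$.*

In Sections 3–5 we assume (P) and (V), and that the experiments of a majority design $\mathcal F$ have been performed.

## 3 Learning a Topological Order

Without faithfulness, a randomized variable may be independent of each of its children separately. We therefore test it against a set of variables jointly.

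**Lemma 4.** *Let $W\subseteq V$ contain the parents of all its members. A vertex $z\in W$ has no child in $W$ if and only if $z$ is independent of $W\setminus\{z\}$ in $P^F$ for every $F\in\mathcal F$ that omits $z$.*

**Algorithm 1** LearnOrder

1. Set $W=V$.
2. While $W\ne\emptyset$, remove a vertex that passes the test of Lemma 4.
3. Return the vertices in reverse order of removal.

Removing a vertex with no child in $W$ preserves the hypothesis of Lemma 4. Hence Algorithm 1 returns a topological order $<$ of $D$.

## 4 Learning the Observable Graph

To apply Lemma 2 to $v$, we need a set between $Pa(v)$ and $N(\{v\})$. The set of all predecessors may be too large, since it can contain many siblings of $v$. Algorithm 2 prunes it, working backwards through the order.

**Algorithm 2** LearnObservableGraph

For each $v\in V$:

1. Set $R=\{z:z<v\}$.
2. Visit the vertices $z<v$ in decreasing order. Delete $z$ from $R$ if more than half of the members $F\ni v$ of $\mathcal F$ both omit $z$ and make $z$ independent of $(R\cup\{v\})\setminus\{z\}$.
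3. Let $\widehat Q_v$ be the function that equals $P^F(x_v\mid x_R)$ for a majority of the members $F\ni v$.
4. Declare the parents of $v$ to be the vertices of $R$ on which $\widehat Q_v$ depends.

**Theorem 1.** *Algorithm 2 returns $D$, and $\widehat Q_v=Q_v$ for every $v$.*

## 5 Learning Latents from the Observable Graph

Once the parents are known, Lemma 2 applies to each pair $C$ with $R=Pa(C)$. The same test handles adjacent and non-adjacent pairs.

**Algorithm 3** LearnLatents

For each pair $C=\{u,v\}$ with $u<v$:

1. Find the function that equals $P^F(x_v\mid x_u,x_{Pa(C)})$ for a majority of the members $F\supseteq C$ of $\mathcal F$.
2. Report $u\leftrightarrow v$ if and only if this function differs from $Q_v$.

**Theorem 2.** *Consider a model that satisfies (P) and (V), and let $\bar w$ be a given upper bound on its confounding width. With the design of Lemma 3, Algorithms 1–3 recover the observable graph and all latents with probability at least $1-n^{-2}$. They use $\lceil625(\bar w+1)^2\ln n\rceil$ non-adaptive interventions and polynomially many tests.*

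## 6 Learning Generic Models

The do-see test of [8] is justified outside a set of parameters of measure zero. If we also allow such an exception, a smaller quantity than $w$ controls the number of interventions.

### 6.1 The Hedge Number

**Definition 3.** *A* hedge *on a target $C$ is a set $H\supsetneq C$ that induces a connected sibling graph and in which every vertex has a directed path to $C$ inside $H$. Fix a smallest set $S(C)\subseteq V\setminus C$ that meets every hedge on $C$. The* hedge number *is $h=\max_C|S(C)|$.*

This adapts the obstruction to identifiability found by Shpitser and Pearl [11]. Akbari et al. [3] hit hedges to design interventions that identify an effect in a *known* graph.

Every hedge contains a vertex of $Sib(C)$ together with a route from it, so $h\le w$. The gap can be large. Consider a time series in which all directed edges go to later time slices and every latent stays within one slice. It has $h=0$, while $w$, $d_{\rm in}$ and $k$ can all be linear in $n$.

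Fix the graph and finite state spaces, each of size at least two, for the observables and latents. The parameter $\theta$ consists of the distribution of each latent and a conditional probability table for each observable given its observed and latent parents. All entries are taken to be positive. We call $\theta$ *generic* if its free coordinates are algebraically independent over $\mathbb Q$. Almost every $\theta$ is generic.

### 6.2 Certificates

Fix a topological order. For $X\subseteq V$, define two operations on a positive distribution $P$ on $V$:

- $\mathsf M_X$ replaces the variables in $X$ by fresh independent uniform variables.
- $\mathsf R_X$ replaces the factors with $a\in X$ in the product $\prod_aP(x_a\mid x_{<a})$ by uniform factors.

For $X\subseteq F$, parts (c) and (d) of Lemma 1 give
$$\begin{aligned}\mathsf M_XP^F&=P^{F\setminus X}&&\text{if }X\text{ has no child in }F\setminus X,\\ \mathsf R_XP^F&=P^{F\setminus X}&&\text{if }X\text{ has no sibling in }F\setminus X.\end{aligned}\tag{1}$$

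A *reduction* of $F$ to $C$ is a sequence of these operations whose subscripts partition $F\setminus C$. We do not require the conditions in (1), because they refer to the unknown graph. Instead we try all reductions and look for agreement between experiments. Invariance across experiments is also the principle behind [10], and identified interventional distributions are used to test edges in [12].

**Definition 4.** *A distribution $P$ is* certified *for $C$ if there are performed experiments $F_1,\dots,F_m$ with $\bigcap_iF_i=C$, and reductions $\rho_i$ of $F_i$ to $C$, such that $\rho_iP^{F_i}=P$ for all $i$.*

*A pair $u<v$ is* cleared *if some performed $F\supseteq\{u,v\}$ has a reduction $\rho$ to $\{v\}$ that removes $u$ in an $\mathsf R$ operation and for which $\rho P^F$ is certified for $\{v\}$.*

**Lemma 5 (Soundness).** *For generic $\theta$, any distribution certified for $C$ equals $P^C$, and no cleared pair is a pair of siblings.*

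**Lemma 6 (Completeness).** *Suppose the performed experiments include:*

*(i) for each target $C$ and each $z\notin C$, a free set that contains $C$ and avoids $S(C)\cup\{z\}$;*

*(ii) for each pair $u<v$, a free set that contains $u,v$ and avoids $\big(S(\{u,v\})\cup S(\{v\})\big)\setminus\{u\}$.*

*Then every singleton and every sibling pair has a certified distribution, and every other pair is cleared.*

**Algorithm 4** LearnGeneric

1. Obtain a topological order from the $2\lceil\log n\rceil$ interventions of [8, Algorithm 1].
2. For $r=1,2,4,\dots$, perform $\lceil160r^2\ln n\rceil$ independent experiments, freeing each vertex independently with probability $1/(4r)$. Stop when every singleton has a certified distribution and every pair either has one or is cleared.
3. Read the parents from the functions $Q_v$. Report $u\leftrightarrow v$ exactly when $\{u,v\}$ has a certified distribution and $Q[\{u,v\}]\neq Q_uQ_v$.

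**Theorem 3.** *For every causal graph and every generic $\theta$, Algorithm 4 halts with probability one and returns the observable graph and all latents correctly. With probability at least $1-n^{-2}$, it uses $O((h+1)^2\log n)$ interventions.*

## 7 Lower Bounds

We allow the algorithm to be adaptive and randomized, and give it each $P^F$ exactly. Since $P^F$ determines the outcome for all values of the intervened variables, choosing those values differently would not help.

Let $D$ be the complete DAG on binary variables $1<\dots<n$. A *block* is a nonempty set that induces a connected sibling graph, and its *top* is its largest vertex. For a block $K$ with top $v$, define the table
$$\phi_K(x_{<v})=2P^K(x_v=0\mid x_{<v})-1.$$
By Lemma 1(d), these tables determine every experiment:
$$P^F(x)=2^{-n}\prod_{v\in F}\Big(1+(-1)^{x_v}\phi_{K(F,v)}(x_{<v})\Big).\tag{2}$$

Near the uniform distribution, the tables can be prescribed freely. Our proof of this combines a parity construction, as in [11], with a first-order expansion of the kind Evans [6] used for observational margins.

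**Lemma 7.** *For every sibling graph on the complete DAG, there are finite latent state spaces such that the following holds for all sufficiently small $\epsilon>0$. Every family $(\phi_K)$ with entries in $(-\epsilon,\epsilon)$ arises from a positive parameter $\theta$. Moreover, some absolutely continuous distribution of $\theta$ makes these entries independent and uniform on $(-\epsilon,\epsilon)$.*

This lets us embed a group testing problem in which each experiment reveals very little.

**Theorem 4.** *Let $1\le s\le n/3$ be an integer. Consider models with binary observables and $w,k\le s$, and hence also $h\le s$. Suppose an algorithm is told $D$ and uses at most $t$ interventions.*

*(a) If it finds the latents with probability at least $2/3$ in every such model that satisfies (P), (V) and post-interventional faithfulness, then*
$$t=\Omega\big(s^2\log(n/s)\big).$$

*(b) If it does so for almost all parameters, for every such graph and all finite latent state spaces, then*
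$$t=\Omega\left(\frac{s^2\log(n/s)}{\log(s\log n)}\right).$$

In particular, consider models satisfying (P) and (V) with an unrestricted observable graph and at most $k$ siblings per vertex. For fixed $\varepsilon>0$ and $1\le k\le n^{1-\varepsilon}$, Theorems 2 and 4 show that the optimal number of interventions is $\Theta(k^2\log n)$.

Finally, no bound of this kind holds without positivity.

**Proposition 1.** *There is a family of models that satisfy (V) and have a single latent, on which success probability $2/3$ requires $\Omega(n^2)$ interventions.*

## 8 Conclusions

For positive models, a small confounding width guarantees that few interventions suffice, however dense the observable graph is. One random batch attains the optimal order for widths up to $n^{1-\varepsilon}$. For generic models, it is enough that the hedge number is small.

Our results count interventions only. The tests may involve many variables and so may need many samples, and the search over reductions in Algorithm 4 is not polynomial. We leave open whether the hedge bound holds under (P) and (V) alone, and whether the gap in Theorem 4(b) can be closed.

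## Appendix

### Proof of Lemma 1

The number $Q[A](x)$ is the probability, over the noise variables and latents, that $x$ satisfies the structural equations of all vertices in $A$. This gives (a). In (b), the two groups of equations involve independent exogenous variables.

For (c), fix the exogenous variables and $x_{V\setminus X}$. By acyclicity, exactly one $x_X$ satisfies the equations of $X$. The equations of $A\setminus X$ do not involve $x_X$.

For (d), sum out the variables after $v$, from last to first. By (a) and (c), the marginal of $P^F$ on $x_{\le v}$ is proportional to $Q[\{a\in F:a\le v\}]$. If $v\notin F$, this does not depend on $x_v$. If $v\in F$, the conditional is
$$Q[\{a\in F:a\le v\}]\big/Q[\{a\in F:a<v\}],$$
and (b) cancels the vertices outside $K$. ∎

### Proof of Lemma 2

Write $T=T(C)$, $N=N(C)$ and $A=F\cap N$. Since $F$ avoids $T$, every vertex of $A$ has a directed path to $C$ avoiding $T$. This has three consequences.

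1. No vertex of $A$ lies in $Sib(C)$, since it would start a route that avoids $T$.
2. Every parent of a vertex in $A\cup C$ lies in $N\cup C$. Indeed, the parent is in $T$ or has a path to $C$ avoiding $T$. In particular, $F\setminus(A\cup C)$ has no child in $A\cup C$.
3. Every vertex of $A$ precedes $v$, so $Q[A]$ does not depend on $x_v$.

By the second fact and Lemma 1(a),(c), the marginal of $P^F$ on $N\cup C$ is proportional to $Q[A\cup C]$. By the first fact, $Q[A\cup C]=Q[A]Q[C]$. The third fact then gives
$$P^F(x_v\mid x_N,x_{C\setminus\{v\}})=\frac{Q[C]}{\sum_{x_v}Q[C]}=\frac{Q[C]}{Q[C\setminus\{v\}]}.$$
The right side depends only on $x_C$ and $x_{Pa(C)}$. Averaging over $x_{N\setminus R}$ therefore leaves it unchanged. ∎

### Proof of Lemma 3

Let $p=1/(5(\bar w+1))$, and let $t$ be the number of sets. Fix $C$ and $z\notin C$. Give the $j$-th set the score $\xi_j=0$ if it does not contain $C$. Otherwise let $\xi_j=1$ if it avoids $T(C)\cup\{z\}$, and $\xi_j=-1$ if it does not.

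Conditional on containing $C$, the set meets $T(C)\cup\{z\}$ with probability at most $(\bar w+1)p=1/5$. Hence
$$\mathbb E\,2^{-\xi_j}\le1-\tfrac12\cdot\tfrac45p^{|C|}+\tfrac15p^{|C|}\le1-p^2/5.$$
By Markov's inequality,
$$\Pr\Big[\sum_j\xi_j\le0\Big]\le e^{-tp^2/5}\le n^{-5}.$$
There are at most $n^3$ choices of $(C,z)$, and a union bound completes the proof. ∎

### Proof of Lemma 4

We record two observations about an intervened vertex $z\notin F$ and a set $U$ not containing $z$.

**(O1)** If $U$ contains no descendant of $z$ in the post-interventional graph, then $z$ is independent of $U$. This is because the variables in $U$ are functions of the exogenous variables and the other randomized values.

**(O2)** If $z\to v$, the set $F$ is good for $\{v\}$, and $U\supseteq(\{v\}\cup Pa(v))\setminus\{z\}$, then $z$ is not independent of $U$. Independence would make $P^F(x_v\mid x_{Pa(v)})$ constant in $x_z$. By Lemma 2 this conditional is $Q_v$, which depends on $x_z$ by (V).

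Suppose $z$ has no child in $W$. Since $W$ is closed under taking parents, $z$ has no descendant in $W\setminus\{z\}$, and (O1) applies. If instead $z$ has a child $v\in W$, the design contains a set that is good for $\{v\}$ and omits $z$. Then (O2) applies with $U=W\setminus\{z\}$. ∎

### Proof of Theorem 1

Fix $v$, and write $T=T(\{v\})$ and $N=N(\{v\})$. We show that Step 2 maintains two properties: $Pa(v)\subseteq R$, and every visited vertex that remains in $R$ belongs to $N$. Both hold initially.

Consider the visit to $z$. More than half of the sets containing $v$ are good for $\{v\}$ and omit $z$. Let $F$ be any one of them.

If $z\in Pa(v)$, then (O2) shows that the independence test fails in $P^F$. Thus $z$ is kept.

Now let $z\notin N$. Suppose the post-interventional graph has a directed path from $z$ to some $y\in(R\cup\{v\})\setminus\{z\}$. All vertices after $z$ on this path are free, and $z\notin T$, so the path avoids $T$. Since $y>z$, either $y=v$, or $y$ has already been visited and lies in $N\setminus T$. In both cases the path extends to $v$ while avoiding $T$. This gives $z\in N$, a contradiction. By (O1), independence holds in $P^F$, so $z$ is deleted.

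For any other $z$, either decision preserves both properties. At the end we have $Pa(v)\subseteq R\subseteq N$. By Lemma 2, every good set gives $P^F(x_v\mid x_R)=Q_v$, so this is the majority value. By Lemma 1(a) and (V), the vertices of $R$ on which it depends are exactly the parents of $v$. ∎

### Proof of Theorem 2

By Lemma 3, the experiments form a majority design with probability at least $1-n^{-2}$. On this event, Lemma 4 and Theorem 1 give a topological order, the graph $D$ and every $Q_v$.

By Lemma 2, the majority value in Algorithm 3 is $Q[\{u,v\}]/Q_u$. If $u,v$ are not siblings, it equals $Q_v$ by Lemma 1(b). If they are siblings, it differs from $Q_v$ by (V).

With $t$ experiments, the algorithms make $O(n^2t^2)$ independence tests and comparisons. ∎

### Proof of Lemma 5

We use the polynomial argument familiar from proofs of generic faithfulness [9]. The entries of $P^F$ are polynomials in $\theta$ that do not involve the tables of vertices outside $F$. The entries of $\rho P^F$ are rational functions with rational coefficients, defined at all positive parameters. An equality between such functions that holds at a generic $\theta$ therefore holds at every positive parameter.

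We will evaluate these identities at two kinds of parameter.

- The *edge witness* for $z\to c$: the table of $c$ is a nonconstant function of $x_z$ alone, and all other tables are uniform.
- The *latent witness* for $u\leftrightarrow v$: the tables of $u,v$ depend only on their common latent and make $u,v$ dependent, and all other tables are uniform.

**Certified distributions.** Consider a certificate for $C$. The functions $\rho_iP^{F_i}$ are identically equal, so denote their common value by $\Psi(\theta)$. Every vertex outside $C$ is omitted by some $F_i$. Hence $\Psi$ does not depend on the table of any such vertex. We may make all these tables uniform, which turns each $P^{F_i}$ into $P^C$. Thus $\Psi=\rho_iP^C$ identically, for every $i$.

For $Y\subseteq V\setminus C$, every vertex outside $C$ is uniform and independent of its predecessors under $\mathsf M_YP^C$. The $\mathsf R$ operations in $\rho_i$ therefore have no effect when $\rho_i$ is applied to $P^C$. It follows that
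$$\Psi=\mathsf M_{Y_i}P^C,$$
where $Y_i\subseteq F_i\setminus C$ is the union of the subscripts of the $\mathsf M$ operations in $\rho_i$.

Suppose $Y_1$ contains a parent $z$ of some $c\in C$. Then $\Psi$ is constant in $x_z$ at every parameter. Choose $i$ with $z\notin F_i$. At the edge witness for $z\to c$, we have $\mathsf M_{Y_i}P^C=P^C$, because $Y_i$ contains neither $z$ nor $c$. This distribution depends on $x_z$, a contradiction. So $Y_1$ contains no parent of $C$, and $\Psi=P^C$.

**Cleared pairs.** If $u<v$ is cleared by $F$ and $\rho$, the first part shows that $\rho P^F=P^{\{v\}}$ at $\theta$, and hence identically. Suppose $u\leftrightarrow v$, and evaluate at the latent witness. There $P^F$ is the product of $P(x_u)P(x_v\mid x_u)$ and uniform factors.

The only operation of $\rho$ that can have an effect is the $\mathsf R$ operation that removes $u$. It replaces $P(x_u)$ by a uniform factor and keeps $P(x_v\mid x_u)$. So $u,v$ are dependent in $\rho P^F$. They are independent in $P^{\{v\}}$ at this witness, a contradiction. ∎

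### Proof of Lemma 6

Let $X\supsetneq C$ contain no hedge on $C$, and suppose $C$ lies in one component of the sibling graph on $X$. We claim that (1) removes a nonempty subset of $X\setminus C$.

If there are other components, remove them by an $\mathsf R$ operation. Otherwise $X$ is connected. As it is not a hedge, some of its vertices have no directed path to $C$ inside $X$. The set of all such vertices has no child in the rest of $X$, so an $\mathsf M$ operation removes it. This proves the claim.

Let $C$ be a singleton or a sibling pair. Repeating the claim reduces each free set in (i) to $C$, with output $P^C$. These free sets have intersection $C$, so $P^C$ is certified.

Now let $u<v$ be non-siblings, and start from the free set in (ii). Apply the claim with $C=\{u,v\}$ until $u$ and $v$ lie in different components. This happens at the latest when only $C$ remains. Then use an $\mathsf R$ operation to remove everything outside the component of $v$, including $u$.

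The remaining set avoids $S(\{v\})$, so it contains no hedge on $\{v\}$. The claim reduces it to $\{v\}$. All steps satisfy (1), so the output is $P^{\{v\}}$ and the pair is cleared. ∎

### Proof of Theorem 3

The two witnesses above show that the equalities excluded by (V) are not identities. Hence (V) holds at generic $\theta$. The edge witness also shows that, at generic $\theta$, an intervened vertex is dependent on each of its free children.

For completeness we recall Step 1. Give the vertices distinct binary labels of length $\lceil\log n\rceil$. For each position and each bit value, intervene on the vertices with that value in that position. For every edge, some experiment intervenes on its tail and frees its head, and the two are then dependent. Conversely, by (O1), an intervened vertex is dependent only on its descendants. Any order that respects the detected dependencies is therefore topological.

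By Lemma 5 and (V), the output is correct whenever the algorithm stops.

Consider a round with $r\ge h$. Lemma 6 lists at most $n^3$ requirements. Each asks for a set that contains at most two specified vertices and avoids at most $2r$ others. One random set meets a given requirement with probability at least
$$\frac1{(4r)^2}\Big(1-\frac{2r}{4r}\Big)=\frac1{32r^2}.$$
The round therefore meets all requirements with probability at least $1-n^3e^{-5\ln n}=1-n^{-2}$, and then the algorithm stops.

The rounds are independent, so the algorithm halts almost surely. The costs up to the first round with $r\ge h$ sum to $O((h+1)^2\log n)$. ∎

### Proof of Lemma 7

Choose a spanning tree for each block $K$. Let each latent carry one independent uniform bit for every tree that uses its edge. For $a\in K$, let $b_{K,a}$ be the sum modulo 2 of the bits of the tree of $K$ on the edges at $a$. Vertex $a$ can compute this from its own latents.

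If $v$ is the top of $K$, the bits $b_{K,a}$ with $a\ne v$ are independent and uniform, and their sum is $b_{K,v}$. Bits belonging to different blocks are independent.

Take a real table $g_K(x_{<v})$ with small entries for each block. Every vertex $a$ privately chooses a mode, uniformly among an idle mode and the blocks containing $a$. It then acts as follows.

- In the idle mode, it outputs a uniform bit.
- In mode $K$, if it is not the top of $K$, it outputs $b_{K,a}$.
- In mode $K$, if it is the top of $K$, it outputs $x_a$ with probability
$$\tfrac12\big(1+(-1)^{x_a+\sigma_K}g_K(x_{<a})\big),\qquad\text{where}\quad\sigma_K=b_{K,a}+\sum_{c\in K\setminus\{a\}}x_c\pmod2.$$

Averaging over the modes defines a parameter $\theta(g)$, affine in $g$. Its entries are positive because of the idle mode.

Fix $F$, $x$ and the modes, and expand the probability of $x$ in powers of $g$. At $g=0$ each vertex contributes either $1/2$ or an indicator $\mathbf 1[x_a=b_{K,a}]$. The bits in these indicators are independent and uniform, so the constant term is $2^{-n}$.

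Consider the term linear in $g_K$, where $K$ has top $v$. It occurs only if $v$ is free and in mode $K$. We have
$$\sigma_K=\sum_{c\in K\setminus\{v\}}(b_{K,c}+x_c)\pmod 2.$$
If every $c\in K\setminus\{v\}$ is free and in mode $K$, the indicators force $\sigma_K=0$. Otherwise some $b_{K,c}$ occurs only in the sign $(-1)^{\sigma_K}$, and the term averages to zero.

Let $\pi_K>0$ be the probability that all vertices of $K$ choose mode $K$, and write $v(K)$ for its top. We have shown that
$$P^F(x)=2^{-n}\Big(1+\sum_{\text{blocks }K\subseteq F}\pi_K(-1)^{x_{v(K)}}g_K(x_{<v(K)})\Big)+O(\|g\|^2).$$
Taking $F=K$ and conditioning on $x_{<v(K)}$ gives
$$\phi_K=\sum_{\substack{\text{blocks }K'\subseteq K\\ v(K')=v(K)}}\pi_{K'}\,g_{K'}+O(\|g\|^2).$$

The linear part is triangular with respect to inclusion and has a positive diagonal, so it is invertible. Hence the smooth map $\theta\mapsto\phi$ has a surjective derivative at $\theta(0)$, where its value is $0$.

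By the submersion theorem, a neighborhood of $\theta(0)$ is diffeomorphic to the product of a cube with side $(-\epsilon,\epsilon)$ and a ball, with $\phi$ as the projection onto the cube. This proves the first assertion. Transporting the uniform distribution on this product back to parameter space proves the second. ∎

### Proof of Theorem 4

Let $D$ be the complete DAG and put $r=\lceil s/3\rceil$. Let $y_1<\dots<y_r$ be the last $r$ vertices, and let $X$ be the set of the others. For each choice $Z=(Z_1,\dots,Z_r)$ of $r$-element subsets of $X$, define a sibling graph. It joins all pairs $y_i,y_j$, and it joins each $y_i$ to the vertices of $Z_i$.

Every target has $|Sib(C)|\le3r-2\le s$, so $w,k\le s$. The number $M$ of these graphs satisfies
$$\log M=r\log\binom{n-r}{r}\ge r^2\log\frac{2n}{3s}\ge1.$$
In particular,
$$\log(2M/3)=\Omega\big(s^2\log(n/s)\big).\tag{3}$$

Choose $\epsilon<1$ small enough for Lemma 7 to hold for all $M$ graphs, and draw $Z$ uniformly. The blocks that occur in (2) are as follows. For a free $a\in X$, we have $K(F,a)=\{a\}$. For a free $y_i$,
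$$K(F,y_i)=\bigcup_{j\le i,\ y_j\in F}\big(\{y_j\}\cup(Z_j\cap F)\big).\tag{4}$$

**Part (a).** Choose two tables $\alpha_v,\beta_v$ for every vertex $v$, with all entries in $(-\epsilon,\epsilon)$ and algebraically independent over $\mathbb Q$. The same tables are used for every $Z$. By Lemma 7, there is a positive model in which a block $K$ with top $v$ has $\phi_K=\alpha_v$ if $K=\{v\}$, and $\phi_K=\beta_v$ otherwise.

The model satisfies (V), because $\alpha_v$ depends on every predecessor of $v$ and $\alpha_v\ne\beta_v$.

To check faithfulness, let $a<b$ be d-connected given a set $U$ in the post-interventional graph of $F$. By (2), their conditional independence is a system of polynomial equations in the tables used by the free vertices. It suffices to exhibit tables for which these equations fail.

- If $b$ is free, make it a noisy copy of $a$ and make every other vertex uniform.
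- If $b$ is intervened on, a d-connecting path leaves $b$ along an outgoing edge. Since $a<b$, the path is not directed all the way to $a$. Its first collider is a descendant of $b$, and is in $U$ or has a descendant in $U$. So $U$ contains a free vertex $c>b$. Make $c$ a noisy parity of $a$ and $b$, and make every other vertex uniform.

In both cases $a,b$ are dependent given $U$. By algebraic independence, they are also dependent in our model, which is therefore faithful.

Now fix $F$. By (4), every free vertex of $X$ uses its table $\alpha$, and every free $y_i$ other than the first uses its table $\beta$. The first free $y_i$ uses $\alpha$ exactly when $Z_i\cap F=\emptyset$. So, as $Z$ varies, $P^F$ takes at most two values.

For fixed random choices, the algorithm thus has at most $2^t$ possible outputs. Its success probability is at most $2^t/M$, and (3) gives the bound.

**Part (b).** Given $Z$, draw $\theta$ from the absolutely continuous distribution of Lemma 7. The algorithm still succeeds with probability at least $2/3$. The tables $\phi_K$ are now independent and uniform.

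We may generate the tables as they are needed. Draw in advance, independently of $Z$, a uniform table $\psi_{j,v}$ for every $j\le t$ and $v\in V$. When a block with top $v$ first occurs in the $j$-th experiment, assign it $\psi_{j,v}$. This gives the same joint distribution of $Z$ and the run. Fix these tables and the algorithm's random choices. The run then depends on $Z$ only through which blocks in different experiments coincide.

Give $F$ a signature of length $r$. Its $i$-th entry is $Z_i\cap F$ if $y_i\in F$, and a special symbol otherwise. For $y_i\in F\cap F'$, equation (4) shows that $K(F,y_i)=K(F',y_i)$ exactly when the two signatures agree in their first $i$ entries. All coincidences are therefore determined by the lengths $\ell(F,F')$ of the longest common prefixes of signatures.

For a new experiment $F$, let $F'$ be the first earlier experiment that maximizes $\ell(F,F')$. Every earlier $F''$ then satisfies
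$$\ell(F,F'')=\min\{\ell(F,F'),\ell(F',F'')\}.$$
So, given the earlier lengths, the new lengths are determined by $F'$ and $\ell(F,F')$. There are at most $t(r+1)$ possibilities for this pair.

It follows that there are at most $(t(r+1))^t$ possible runs, and hence
$$t\log\big(t(r+1)\big)\ge\log(2M/3).$$
If $t>s^2\log n$, there is nothing to prove. Otherwise $\log(t(r+1))=O(\log(s\log n))$, and (3) gives the bound. ∎

### Proof of Proposition 1

Start with a model on the complete DAG that has no latents and satisfies (V). Append two bits $e_a,b_a$ to every observable $a$. When $a$ is free, $e_a=0$ and $b_a$ is a private uniform bit. Call this the base model.

For $u<v$, form a new model by adding one uniform binary latent $L$ between $u$ and $v$. Set $b_u=L$. Set $b_v=L$ if $e_a=1$ for every $a<v$ other than $u$, and otherwise let $b_v$ remain private.

The functions $Q_a$ are unchanged. When the condition on the bits $e_a$ holds, $Q[\{u,v\}]$ forces $b_u=b_v$, whereas $Q_uQ_v$ does not. So the new model satisfies (V).

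Its distribution $P^F$ equals that of the base model unless $u$ and $v$ are the first two vertices of $F$. A deterministic algorithm with $t$ interventions therefore follows its run on the base model for all but at most $t$ of the $\binom n2$ new models. It is correct on at most $t+1$ of them. Averaging over the algorithm's random choices gives $t+1\ge\frac23\binom n2$. ∎
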